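\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{Diag}
\def\T{\mathrm{T}}
\def\opt{\mathrm{opt}}
\def\bbO{\mathbb{O}}
\def\bbR{\mathbb{R}}
\def\bbM{\mathbb{M}}
\def\bbU{\mathbb{U}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\what{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A Global Guarantee for the SCF Iteration in Orthogonal CCA]{The Self-consistent-field Iteration for Orthogonal CCA Attains a Constant Fraction of the Global Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

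\begin{document}

\begin{abstract}
The self-consistent-field (SCF) iteration of Zhang, Wang, Bai and Li maximizes $\tr^2(G^{\T}D)/\tr(G^{\T}AG)$ over $n\times k$ matrices with orthonormal columns, the core subproblem of orthogonal canonical correlation analysis (OCCA). Its convergence theory guarantees a KKT point, without comparing the value there with the global maximum. We prove that, for all data and all $k\ge3$, every second-order KKT point with a positive value attains at least $(k-2)^2/(3k^2)\ge1/27$ of the global maximum. We then show that, for every $D$ of rank $k$ and almost every $A\succ0$, the unmodified SCF iteration converges linearly to such a point from almost every initial guess. The constant cannot be raised above $\min\{1/2,(k-2)/(k+2)\}$, so no such guarantee exists for $k=2$. Finally, for all data and all $k$, we construct initial guesses that secure $1/2$ of the maximum of the subproblem, and a fraction arbitrarily close to $1/8$ of the maximal squared correlation in two-view OCCA.
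\end{abstract}

\maketitle

\section{Introduction}

Canonical correlation analysis looks for highly correlated linear images of two sets of variables. Its orthogonal variant, OCCA \cite{cugh}, requires both maps to be orthogonal projections. Given covariance matrices $A\in\bbR^{n\times n}$, $B\in\bbR^{m\times m}$ and a cross-covariance matrix $C\in\bbR^{n\times m}$, it maximizes the squared correlation
\begin{equation}\label{eq:occa}
F_{\opt}=\max_{X\in\bbO^{n\times k},\,Y\in\bbO^{m\times k}}F(X,Y),\qquad
F(X,Y)=\frac{\tr^2(X^{\T}CY)}{\tr(X^{\T}AX)\tr(Y^{\T}BY)},
\end{equation}
where $\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\}$ is the Stiefel manifold.

Zhang, Wang, Bai and Li \cite{zwbl} update $X$ and $Y$ in turn. Each update is a problem of the form
\begin{equation}\label{eq:sub}
\eta_{\opt}=\max_{G\in\bbO^{n\times k}}\eta(G),\qquad
\eta(G)=\frac{\tr^2(G^{\T}D)}{\tr(G^{\T}AG)},
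\end{equation}
with $A\succ0$, $0\ne D\in\bbR^{n\times k}$ and $1\le k<n$. They solve it by an SCF iteration, and their main result is that this iteration increases $\eta$ and, under nondegeneracy assumptions, converges to a KKT point. They also report a numerical example in which \eqref{eq:sub} has a non-global local maximizer. This leaves open how much correlation the iteration can lose. We answer the question up to an absolute constant. The answer involves neither $n$ nor the conditioning of $A$ and $D$, and it singles out $k=2$.

\vskip 1mm
\noindent\textbf{Contributions.}
\begin{itemize}
\item For $k\ge3$ and arbitrary $A\succ0$, $D\ne0$, every second-order KKT point $G$ of \eqref{eq:sub} with $\eta(G)>0$ satisfies
\begin{equation}\label{eq:main}
\eta(G)\ge\frac13\Big(1-\frac2k\Big)^2\eta_{\opt}
\end{equation}
(Theorem \ref{thm:local}).
\item Our main result, Theorem \ref{thm:scf}, carries this over to the iteration of \cite{zwbl}. For every $D$ of rank $k$, almost every $A\succ0$ and almost every initial guess, the iterates converge linearly to a strict local maximizer, which satisfies \eqref{eq:main} if $k\ge3$. No shift, restart or perturbation is added.
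\item The constant in these two theorems cannot exceed $\min\{1/2,(k-2)/(k+2)\}$ (Theorem \ref{thm:sharp}). Thus \eqref{eq:main} is optimal up to a factor that tends to $3/2$ as $k\to\infty$. For $k=2$, the iteration can end at an arbitrarily small fraction of $\eta_{\opt}$ from an open set of initial guesses.
\item For all data and all $k$, we give initial guesses from which the SCF iteration reaches $\eta_{\opt}/2$, and the alternating scheme reaches $(1/8-\epsilon)F_{\opt}$ (Theorem \ref{thm:init}).
\end{itemize}

\noindent\textbf{Paper organization.}
Section \ref{sec:related} recalls the iteration and the earlier results. Section \ref{sec:local} proves \eqref{eq:main}. Section \ref{sec:scf} analyzes the iteration and gives the limiting examples. Section \ref{sec:init} constructs the initial guesses, and Section \ref{sec:conclusion} lists what remains open.

\vskip 1mm
\noindent\textbf{Notation.}
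We write $\langle X,Y\rangle=\tr(X^{\T}Y)$, $\sym(Z)=(Z+Z^{\T})/2$, and $\cR(X)$ for the column space of $X$. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_{\tr}$, and $e_j$ is a coordinate vector. The relations $\succ0$ and $\succeq0$ include symmetry. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\omega_k(A)=\sum_{j=1}^k\lambda_j(A)$. We put
\[
\phi_A(G)=\tr(G^{\T}AG),\qquad \phi_D(G)=\tr(G^{\T}D).
\]
By Ky Fan's theorem, $\phi_A(G)\ge\omega_k(A)$ on $\bbO^{n\times k}$ for every symmetric $A$, with equality exactly when $\cR(G)$ is an eigenspace for the $k$ smallest eigenvalues. ``Almost every'' and ``null'' refer to Lebesgue measure, taken in charts on a manifold.

\section{Related Work}\label{sec:related}

\subsection{The SCF iteration}
For $G\in\bbO^{n\times k}$ with $\phi_D(G)\ne0$, let
\[
\xi(G)=\frac{\phi_A(G)}{\phi_D(G)},\qquad E(G)=A-\xi(G)(DG^{\T}+GD^{\T}).
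\]
Algorithm \ref{alg:scf} is the iteration of \cite{zwbl}.

\begin{algorithm}[h]
\caption{The SCF iteration of \cite{zwbl} for \eqref{eq:sub}}\label{alg:scf}
\begin{algorithmic}[1]
\REQUIRE $G_{(0)}\in\bbO^{n\times k}$ with $\phi_D(G_{(0)})\neq0$.
\FOR{$\nu=0,1,2,\ldots$}
\STATE find an eigenspace of $E(G_{(\nu)})$ for its $k$ smallest eigenvalues;
\STATE by an SVD, choose an orthonormal basis $G_{(\nu+1)}$ of it with $G_{(\nu+1)}^{\T}D\succeq0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \cite[Theorem 5]{zwbl}, the values $\eta(G_{(\nu)})$ increase, and an accumulation point $G_*$ is a KKT point if the gap
\[
\zeta(G_*)=\lambda_{k+1}(E(G_*))-\lambda_k(E(G_*))
\]
is positive. By \cite[Theorem 6]{zwbl}, the whole sequence converges if, in addition, $\cR(G_*)$ is an isolated accumulation point and $\rank(G_*^{\T}D)=k$. Wang, Zhang and Li \cite{wzl} extended this analysis to a family of trace ratios, and Li \cite{li} to a general theory on the Stiefel manifold. Lu and Li \cite{luli}, building on \cite{bll}, determined the sharp local rate by linearizing the iteration on the Grassmann manifold. Lemma \ref{lem:lin} below is a computation of that kind for \eqref{eq:sub}. These results provide necessary conditions for optimality and local rates. To our knowledge, no lower bound on $\lim_\nu\eta(G_{(\nu)})/\eta_{\opt}$ has been given.

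\subsection{Local and global maximizers}
The classical trace ratio $\tr(G^{\T}A_1G)/\tr(G^{\T}A_2G)$, with $A_1,A_2\succ0$, has no non-global local maximizer, and its SCF iteration converges to the global maximum \cite{zln}. A linear term changes the situation: Shu \cite{shu} proved that the unbalanced Procrustes problem, which minimizes $\phi_A-2\phi_D$, is NP-hard. For that problem, Chen, Cheng and Holtz \cite{cch} bound the multiplier matrix at a local minimizer and give sufficient conditions for global optimality.

Bounding the value at every local maximizer by testing the second-order condition along directions built from a competitor is an idea of Montanari \cite{mon} and of Mei, Misiakiewicz, Montanari and Oliveira \cite{mmmo}. They treat low-rank factorizations of semidefinite programs, and their error is a fraction of the range of a quadratic objective. In \eqref{eq:sub}, the denominator at a competitor can be arbitrarily smaller than at the local maximizer, so the estimate has to be relative to the competitor's own denominator. Lemma \ref{lem:three} supplies it. The use of stable manifolds to exclude saddle points follows Lee et al.\ \cite{lee}. Their hypothesis of an everywhere invertible derivative is replaced here by an analytic continuation argument.

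\section{The Value at a Local Maximizer}\label{sec:local}

\subsection{Optimality conditions}
Let $G$ be a KKT point of \eqref{eq:sub} with $\eta(G)>0$. This means that $AG-\xi(G)D=GM$ for a symmetric matrix $M$. Replacing $D$ by $\xi(G)D$ multiplies $\eta$ by a positive constant and leaves $E(\cdot)$ unchanged. When studying a single KKT point, we may therefore assume $\xi(G)=1$, that is,
\begin{equation}\label{eq:kkt}
AG-D=GM,\qquad \tr M=0,\qquad a:=\phi_A(G)=\phi_D(G)=\eta(G).
\end{equation}
We call $G$ a \emph{second-order KKT point} if the Riemannian Hessian of $\eta$ at $G$ is negative semidefinite, as it is at a local maximizer. Define
\[
Q(\Delta)=\tr(\Delta^{\T}A\Delta)-\tr(\Delta M\Delta^{\T}),\qquad
q(\Delta)=Q(\Delta)-\langle D,\Delta\rangle^2/a,
\]
and let
\[
\cC_G=\{\Delta\in\bbR^{n\times k}:\sym(G^{\T}\Delta)\text{ is a multiple of }I_k\}.
\]
This is the direct sum of the tangent space at $G$ and the line through $G$. The following lemma recasts \cite[Lemma 4]{zwbl}. The additional direction in $\cC_G$ will be needed in Lemma \ref{lem:three}.

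\begin{lemma}\label{lem:second}
Under \eqref{eq:kkt}, the Hessian of $\eta$ at $G$ is $-2q$. The form $q$ is positive semidefinite (definite) on the tangent space if and only if $Q$ is positive semidefinite (definite) on $\cC_G$.
\end{lemma}

\begin{proof}
Let $H\in\bbO^{n\times k}$, $\Delta=H-G$ and $\ell=\langle D,\Delta\rangle$. Since $2\sym(G^{\T}\Delta)=-\Delta^{\T}\Delta$, \eqref{eq:kkt} gives $\phi_D(H)=a+\ell$ and $\phi_A(H)=a+2\ell+Q(\Delta)$. Hence
\[
\eta(G)-\eta(H)=\frac{a}{\phi_A(H)}\,q(H-G),
\]
which identifies the Hessian. If instead $\Delta$ is a tangent vector, then $G^{\T}\Delta$ is skew-symmetric, so $\langle GM,\Delta\rangle=0$. With $\tr M=0$ we obtain
\[
Q(\Delta+tG)=Q(\Delta)+2t\langle D,\Delta\rangle+t^2a=q(\Delta)+a\big(t+\langle D,\Delta\rangle/a\big)^2 ,
\]
and the second claim follows.
\end{proof}

\subsection{A nearly semidefinite certificate}
In this subsection $G$ is a second-order KKT point satisfying \eqref{eq:kkt}. Put
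\[
W=A-GMG^{\T},\qquad\text{so that}\qquad WG=D,\quad \tr(G^{\T}WG)=a.
\]
If we had $0\preceq W\preceq A$, the Cauchy--Schwarz inequality would show that $G$ is a global maximizer. The next two lemmas give a substitute for each of these two relations.

\begin{lemma}\label{lem:two}
$\lambda_1(W)+\lambda_2(W)\ge0$.
\end{lemma}

\begin{proof}
Let $x,y\in\bbR^n$ be orthonormal and let $\Xi=xy^{\T}-yx^{\T}$. Then $\Xi G\in\cC_G$ and $\Xi\Xi^{\T}=\Xi^{\T}\Xi=xx^{\T}+yy^{\T}$. Because $\Xi^{\T}A\Xi\succeq0$, we have $\tr(G^{\T}\Xi^{\T}A\Xi G)\le\tr(\Xi^{\T}A\Xi)$. Therefore
\[
0\le Q(\Xi G)\le\tr(A\Xi\Xi^{\T})-\tr(GMG^{\T}\Xi^{\T}\Xi)=x^{\T}Wx+y^{\T}Wy. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:three}
$\tr(H^{\T}WH)\le3\tr(H^{\T}AH)$ for every $H\in\bbO^{n\times k}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $G^{\T}H$ is nonsingular. For orthogonal $U$ and $V$, replacing $(G,D,M,H)$ by $(GU,DU,U^{\T}MU,HV)$ affects neither the hypothesis nor the claim. By an SVD we may thus assume
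\[
G^{\T}H=\diag(c_1^{-1/2},\ldots,c_k^{-1/2}),\qquad c_j\ge1.
\]
Let $h_j$ be the columns of $H$, and put
\[
\epsilon_j=h_j^{\T}Ah_j>0,\qquad h=\sum_j\epsilon_j,\qquad \mu_j=M_{jj}.
\]
Order the indices so that $\mu_1=\max_j\mu_j$. We have $\sum_j\mu_j=0$, and the claim is that
\begin{equation}\label{eq:goal}
-\sum_j\mu_j/c_j\le2h.
\end{equation}

The vectors $z_j=\sqrt{c_j}\,h_j$ are mutually orthogonal and satisfy $G^{\T}z_j=e_j$. So $\cC_G$ contains $[z_1,\ldots,z_k]$ and all $z_ie_j^{\T}-z_je_i^{\T}$. Evaluating $Q$ at these matrices gives
\begin{align}
\sum_jc_j\mu_j&\le\sum_jc_j\epsilon_j,\label{eq:t1}\\
c_i\mu_j+c_j\mu_i&\le c_i\epsilon_i+c_j\epsilon_j\qquad(i\ne j).\label{eq:t2}
\end{align}

By \eqref{eq:t2}, for each $t\ge0$ at most one index $j$ satisfies $\epsilon_j\le t<\mu_j$. Let $J$ be an index set containing $1$. If the set $\{j\in J:\mu_j>t\}$ is not empty, then it contains $1$. Hence
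\[
\#\{j\in J\setminus\{1\}:\mu_j>t\}\le\#\{j\in J:\epsilon_j>t\}.
\]
Integration over $t\ge0$ yields
\begin{equation}\label{eq:count}
\sum_{j\in J\setminus\{1\}}\max\{\mu_j,0\}\le\sum_{j\in J}\epsilon_j.
\end{equation}

For $0<\sigma\le1/\max_jc_j$, let $\theta_j=(1-1/c_j)(1-\sigma c_j)$. Then $0\le\theta_j\le1-\sigma c_j$. Expanding $\theta_j$, and using $\sum_j\mu_j=0$ and \eqref{eq:t1}, we find
\begin{equation}\label{eq:comb}
-\sum_j\frac{\mu_j}{c_j}=\sigma\sum_jc_j\mu_j+\sum_j\theta_j\mu_j\le\sigma\sum_jc_j\epsilon_j+\sum_j\theta_j\mu_j.
\end{equation}
It remains to choose $\sigma$ so as to control the term $\theta_1\mu_1$, which \eqref{eq:count} does not cover.

If $c_1=\max_jc_j$, take $\sigma=1/c_1$. Then $\theta_1=0$, and by \eqref{eq:count} each of the two terms on the right of \eqref{eq:comb} is at most $h$.

Otherwise, relabel the other indices so that $c_2=\max_jc_j>c_1$, and take $\sigma=1/(c_1+c_2-1)$. Then
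\[
c_1\theta_1=c_2\theta_2=\sigma(c_1-1)(c_2-1).
\]
Multiplying \eqref{eq:t2} for the pair $(1,2)$ by $\theta_1/c_2=\theta_2/c_1$ gives $\theta_1\mu_1+\theta_2\mu_2\le\theta_2\epsilon_1+\theta_1\epsilon_2$. With \eqref{eq:count} for $J=\{1,\ldots,k\}\setminus\{2\}$, the right side of \eqref{eq:comb} is therefore at most
\[
(\sigma c_1+\theta_2+1)\epsilon_1+(\sigma c_2+\theta_1)\epsilon_2+\sum_{j\ge3}(\sigma c_j+1)\epsilon_j.
\]
Since $\theta_2\le1-\sigma c_2\le1-\sigma c_1$, $\theta_1\le1$ and $\sigma c_j\le1$, every coefficient is at most $2$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Comparison with the global maximum}

\begin{theorem}\label{thm:local}
Let $k\ge3$, $A\succ0$ and $D\ne0$. If $G$ is a second-order KKT point of \eqref{eq:sub} with $\eta(G)>0$, then
\[
\eta(G)\ge\frac{(k-2)^2}{3k^2}\,\eta_{\opt}.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:kkt}. Let $H\in\bbO^{n\times k}$, $b=\tr(H^{\T}WH)$ and $\beta=\max\{0,-\lambda_1(W)\}$. By Lemma \ref{lem:two}, $\lambda_j(W)\ge\beta$ for $j\ge2$. Hence
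\[
\min\{a,b\}\ge\omega_k(W)\ge(k-2)\beta\ge0.
\]
If $x$ is a unit eigenvector for $\lambda_1(W)$, then $W+\beta xx^{\T}\succeq0$. The Cauchy--Schwarz inequality for this matrix gives
\[
|\phi_D(H)|=|\tr(H^{\T}WG)|\le\sqrt{(a+\beta)(b+\beta)}+\beta\le\frac{k}{k-2}\sqrt{ab}.
\]
Now square, divide by $\phi_A(H)$, and use $b\le3\phi_A(H)$ from Lemma \ref{lem:three}.
\end{proof}

\begin{remark}\label{rk:one}
For $k=1$, the condition $\tr M=0$ gives $W=A$, so every KKT point with $\eta(G)>0$ is a global maximizer. The case $k=2$ is settled in Section \ref{ssec:sharp}.
\end{remark}

\section{The SCF Iteration for \eqref{eq:sub}}\label{sec:scf}

Since $E(-G)=E(G)$, it suffices to consider initial guesses in
\[
\bbU=\{G\in\bbO^{n\times k}:\phi_D(G)>0\}.
\]

\subsection{Fixed points}
For $G\in\bbU$ let
\[
\delta(G)=\tr(G^{\T}E(G)G)-\omega_k(E(G))\ge0,\qquad \rho(G)=(I_n-GG^{\T})E(G)G.
\]
We call $G$ a \emph{fixed point} if $G^{\T}D\succeq0$ and $\delta(G)=0$. A fixed point satisfies $\rho(G)=0$, and since $G^{\T}D$ is symmetric, it is a KKT point. The next lemma is a quantitative form of the ascent property in \cite{zwbl,wzl}, included for completeness.

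\begin{lemma}\label{lem:ascent}
For every $G_{(0)}\in\bbU$, the iterates stay in $\bbU$, the sequence $\eta(G_{(\nu)})$ is nondecreasing, and every accumulation point of the iterates is a fixed point.
\end{lemma}

\begin{proof}
Let $\what G$ follow $G\in\bbU$, and write $\xi=\xi(G)>0$. We have $\tr(G^{\T}E(G)G)=-\phi_A(G)=-\xi^2\eta(G)$. Since $\what G^{\T}D\succeq0$ and $\|G^{\T}\what G\|_2\le1$,
\begin{align*}
\xi^2\eta(G)+\delta(G)&=-\tr(\what G^{\T}E(G)\what G)=2\xi\tr(\what G^{\T}DG^{\T}\what G)-\phi_A(\what G)\\
&\le2\xi\phi_D(\what G)-\phi_A(\what G)\le\xi^2\eta(\what G).
\end{align*}
This gives the first two claims. As $\xi(G_{(\nu)})^2\le\tr(A)/\eta(G_{(0)})$, it also gives $\delta(G_{(\nu)})\to0$. An accumulation point $G_*$ has $G_*^{\T}D\succeq0$ and $\eta(G_*)>0$. So it lies in $\bbU$, where $\delta$ is continuous.
\end{proof}

In the rest of this section, $\rank D=k$. Put $N=k(n-k)$ and
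\[
\bbM=\{G\in\bbO^{n\times k}:G^{\T}D\succ0\}.
\]
The map $G\mapsto\cR(G)$ is a bijection from $\bbM$ onto the set of $k$-dimensional subspaces that meet $\cR(D)^\perp$ trivially. Its inverse sends the subspace with orthogonal projector $P$ to $PD(D^{\T}PD)^{-1/2}$, and is analytic. These subspaces are the graphs of the linear maps $\cR(D)\to\cR(D)^\perp$. Thus $\bbM$ is a connected analytic manifold of dimension $N$, which we identify with an open subset of full measure in the Grassmann manifold.

The set $\bbU$ is also connected. Indeed, each of its components contains a local maximizer $G$ of $\phi_D$, at which $D=GS$ with $S$ symmetric and nonsingular. If $S$ had a negative eigenvalue with eigenvector $v$, rotating $Gv$ towards $\cR(G)^\perp$ would increase $\phi_D$. Hence $G=D(D^{\T}D)^{-1/2}$, and there is only one component.

Where $\zeta(G)>0$, let $\Psi(G)$ denote the eigenspace of $E(G)$ for its $k$ smallest eigenvalues. The map $\Psi$ is analytic there, and if $\Psi(G_{(\nu)})\in\bbM$, then it equals $G_{(\nu+1)}$.

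\begin{lemma}\label{lem:lin}
Let $G\in\bbM$ be a fixed point with $\zeta(G)>0$, normalized as in \eqref{eq:kkt}, and let $\Psi'$ be the derivative of $\Psi|_{\bbM}$ at $G$. Then
\begin{itemize}
\item[(i)] all eigenvalues of $\Psi'$ are real and positive;
\item[(ii)] $1$ is an eigenvalue of $\Psi'$ if and only if the derivative of $\rho|_{\bbM}$ at $G$ has a nontrivial kernel;
\item[(iii)] all eigenvalues of $\Psi'$ are less than $1$ if and only if $Q$ is positive definite on $\cC_G$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $[G,G_\perp]$ be orthogonal, and put $S=G^{\T}D$, $D_2=G_\perp^{\T}D$ and $A_2=G_\perp^{\T}AG_\perp$. In this basis, \eqref{eq:kkt} gives
\begin{equation}\label{eq:blocks}
A=\begin{bmatrix}M+S&D_2^{\T}\\ D_2&A_2\end{bmatrix},\qquad
E(G)=\begin{bmatrix}M-S&0\\0&A_2\end{bmatrix}.
\end{equation}
The tangent vectors of $\bbM$ are $\Delta=GK+G_\perp Y$, where $Y\in\bbR^{(n-k)\times k}$ is arbitrary and the skew-symmetric matrix $K=K_Y$ is determined by the symmetry of $\Delta^{\T}D$:
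\[
SK+KS=Y^{\T}D_2-D_2^{\T}Y.
\]
Equivalently,
\begin{equation}\label{eq:K}
\langle Y^{\T}D_2,K'\rangle=\langle K_YS,K'\rangle\quad\text{for all skew-symmetric }K'.
\end{equation}
Along $\Delta$, the derivatives of $\phi_D$ and $\phi_A$ are $\langle D_2,Y\rangle$ and $2\langle D_2,Y\rangle$, so that of $\xi$ is $\langle D_2,Y\rangle/a$. Define
\[
\cL Y=A_2Y-Y(M-S),\qquad \cN Y=YS+D_2K_Y^{\T}+\frac{\langle D_2,Y\rangle}{a}D_2.
\]
The operator $\cL$ is self-adjoint, and it is positive definite because $\zeta(G)>0$. By \eqref{eq:K},
\[
\langle Y_1,\cN Y_2\rangle=\langle Y_1S,Y_2\rangle+\langle K_{Y_1}S,K_{Y_2}\rangle+\langle D_2,Y_1\rangle\langle D_2,Y_2\rangle/a,
\]
so $\cN$ is self-adjoint and positive definite as well.

Differentiate $(H,\what H)\mapsto(I_n-\what H\what H^{\T})E(H)\what H$ at $(G,G)$, along tangent vectors with coordinates $(Y,\what Y)$. The result is $G_\perp(\cL\what Y-\cN Y)$. Hence $\Psi'=\cL^{-1}\cN$, and the derivative of $\rho|_{\bbM}$ is $Y\mapsto G_\perp(\cL-\cN)Y$. This proves (i) and (ii).

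For any skew-symmetric $K'$, \eqref{eq:blocks} and \eqref{eq:K} give
\[
Q(GK'+G_\perp Y)=\langle K'S,K'\rangle-2\langle K_YS,K'\rangle+\langle Y,\cL Y\rangle-\langle YS,Y\rangle,
\]
and so
\[
q(GK'+G_\perp Y)=\langle Y,(\cL-\cN)Y\rangle+\langle(K'-K_Y)S,K'-K_Y\rangle.
\]
Thus $q$ is positive definite on the tangent space of $\bbO^{n\times k}$ if and only if $\cL-\cN$ is positive definite. Lemma \ref{lem:second} now gives (iii).
\end{proof}

\subsection{Generic data}
Let $\cZ$ be the set of those $G\in\bbU$ for which $E(G)$ has a multiple eigenvalue. It is semialgebraic and closed in $\bbU$.

\begin{lemma}\label{lem:generic}
Fix $D$ of rank $k$. For almost every $A\succ0$,
\begin{itemize}
\item[(i)] $\cZ$ has codimension at least $2$ in $\bbU$, and so has $\cZ\cap\bbM$ in $\bbM$;
\item[(ii)] every fixed point lies in $\bbM\setminus\cZ$;
\item[(iii)] at every fixed point, the derivative of $\rho|_{\bbM}$ is injective.
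\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ range over all symmetric matrices, a space of dimension $p=n(n+1)/2$. For fixed $G\in\bbU$, the map $A\mapsto E(G)$ is linear. It is its own inverse, because $\tr(G^{\T}E(G)G)=-\tr(G^{\T}AG)$. We may therefore count dimensions with $E(G)$ in place of $A$. All sets below are semialgebraic, and we use that dimension is additive over the base and the fibers of a projection when the fibers have constant dimension \cite{bcr}.

(i) Symmetric matrices with a multiple eigenvalue form a set of codimension $2$ \cite{vnw}. For $\Omega=\bbU$ or $\Omega=\bbM$, the pairs $(G,A)$ with $G\in\Omega\cap\cZ$ thus form a set of dimension $\dim\Omega+p-2$. The matrices $A$ whose fiber has dimension at least $\dim\Omega-1$ form a set of dimension at most $p-1$.

(ii) For fixed $G$, the equation $\rho(G)=0$ defines a linear space of matrices $A$ of dimension $p-N$. The condition $G\in\cZ$ defines a proper algebraic subset of it. So the pairs $(G,A)$ with $G\in\bbM\cap\cZ$ and $\rho(G)=0$ form a set of dimension less than $p$.

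Next consider those $G\in\bbU$ for which $G^{\T}D\succeq0$ has corank $j\ge1$. Then $\cR(G)$ meets $\cR(D)^\perp$ in dimension $j$. Such subspaces, if they exist, form a set of dimension $j(n-k-j)+(k-j)(n-k)=N-j^2$. In each of them, the condition $G^{\T}D\succeq0$ determines $G$ up to an orthogonal $j\times j$ matrix, by the polar decomposition. These $G$ therefore form a set of dimension at most $N-j^2+j(j-1)/2<N$. The corresponding pairs with $\rho(G)=0$ again form a set of dimension less than $p$. Projecting both kinds of pairs to $A$ proves (ii).

(iii) The residual $\rho(G)$ lies in the $N$-dimensional space $\{R:G^{\T}R=0\}$. For fixed $G$, it is a surjective linear function of $A$. Hence $\{(G,A):G\in\bbM,\ \rho(G)=0\}$ is a smooth manifold of dimension $p$. The critical points of its projection to $A$ are the pairs at which the derivative of $\rho|_{\bbM}$ has a kernel. Sard's theorem proves (iii).
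\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:scf}
Let $1\le k<n$ and let $D\in\bbR^{n\times k}$ have rank $k$. For almost every $A\succ0$, Algorithm \ref{alg:scf} has the following properties.
\begin{itemize}
\item[(i)] For every $G_{(0)}$ with $\phi_D(G_{(0)})\ne0$, the sequence $\{G_{(\nu)}\}$ converges to a KKT point $G_*$ with $G_*^{\T}D\succ0$ and $\zeta(G_*)>0$.
\item[(ii)] For almost every $G_{(0)}\in\bbO^{n\times k}$, the limit $G_*$ is a strict local maximizer of \eqref{eq:sub}, and $\limsup_{\nu\to\infty}\|G_{(\nu)}-G_*\|_2^{1/\nu}<1$.
\item[(iii)] If $k\ge3$, then for almost every $G_{(0)}\in\bbO^{n\times k}$,
\[
\lim_{\nu\to\infty}\eta(G_{(\nu)})\ge\frac{(k-2)^2}{3k^2}\,\eta_{\opt}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $A$ be as in Lemma \ref{lem:generic}.

(i) By Lemma \ref{lem:generic}(ii) and (iii), the fixed points lie in $\bbM\setminus\cZ$ and are isolated. The map $\Psi$ is continuous at each of them and fixes it. All accumulation points of the iterates are fixed points by Lemma \ref{lem:ascent}, so compactness gives $G_{(\nu+1)}-G_{(\nu)}\to0$. The accumulation points of a bounded sequence with this property form a connected set. Here that set is also discrete, so it is a single point.

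(ii) We first show that preimages of null sets under $\Psi$ are null. Let $\Omega=\bbU$ or $\Omega=\bbM$. Removing a closed semialgebraic set of codimension at least $2$ does not disconnect a manifold, so $\Omega\setminus\cZ$ is connected. By (i), it contains a fixed point. There the derivative of $\Psi|_\Omega$ is surjective, by Lemma \ref{lem:lin}(i) and $\bbM\subset\Omega$. Since $\Psi$ is analytic on $\Omega\setminus\cZ$, its critical points form a proper analytic subset, which is null. Elsewhere $\Psi$ is a submersion, hence locally a coordinate projection. Consequently, the preimage in $\Omega\setminus\cZ$ of a null subset of the Grassmann manifold is null in $\Omega$.

By Lemmas \ref{lem:lin} and \ref{lem:generic}, the eigenvalues of $\Psi'$ at a fixed point lie in $(0,1)\cup(1,\infty)$. Call the fixed point \emph{unstable} if one of them exceeds $1$. The stable manifold theorem \cite{shub} states that a hyperbolic fixed point of a smooth local diffeomorphism has a neighborhood with the following property: the points whose forward orbits stay in it lie on a submanifold whose dimension is the number of eigenvalues inside the unit disk. At an unstable fixed point, this local stable manifold is null in $\bbM$. There are at most countably many fixed points, since they are isolated.

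Let $\cE_0$ be the union of the complement of $\bbM$ in the Grassmann manifold, the set $\bbM\cap\cZ$, and the local stable manifolds of all unstable fixed points. Put
\[
\cE_{j+1}=\{G\in\bbM\setminus\cZ:\Psi(G)\in\cE_j\},\qquad \cE=\bigcup_{j\ge0}\cE_j.
\]
All these sets are null. So almost every $G_{(0)}\in\bbU$ satisfies $G_{(0)}\notin\cZ$ and $\Psi(G_{(0)})\notin\cE$. For such an initial guess, induction shows that $G_{(\nu)}\in\bbM\setminus\cE$ for all $\nu\ge1$. An orbit converging to an unstable fixed point would eventually lie on its local stable manifold. Hence all eigenvalues of $\Psi'$ at $G_*$ lie in $(0,1)$. The convergence is therefore linear, and by Lemmas \ref{lem:lin}(iii) and \ref{lem:second} the Hessian of $\eta$ at $G_*$ is negative definite.

(iii) This follows from (ii) and Theorem \ref{thm:local}.
\end{proof}

\begin{remark}
Item (i) says that the gap, rank and isolation hypotheses of \cite[Theorems 5 and 6]{zwbl} hold automatically for almost every $A$. Items (ii) and (iii) strengthen the conclusion of those theorems. They hold with probability one whenever $(A,G_{(0)})$ has a joint density. For $k=1$ the limit is a global maximizer, by Remark \ref{rk:one}.
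\end{remark}

\subsection{Limits of the guarantee}\label{ssec:sharp}
In the two examples below, $k\ge2$, $n=k+1$ and $G=[e_1,\ldots,e_k]$. We specify $A$ and a diagonal matrix $M$ with $\tr M=0$, and define $D=AG-GM$. Then \eqref{eq:kkt} and \eqref{eq:blocks} hold. The elements of $\cC_G$ are
\[
\Delta=\begin{bmatrix}K+tI_k\\ y^{\T}\end{bmatrix},\qquad K=-K^{\T},\quad t\in\bbR,\quad y\in\bbR^k.
\]

\begin{example}\label{eg:half}
For $\epsilon>0$, let $M=\diag(1,-\frac1{k-1},\ldots,-\frac1{k-1})$ and
\[
x^{\T}Ax=(\tfrac32+\epsilon)x_1^2+\sqrt3\,x_1x_n+\tfrac32x_n^2+\epsilon\sum_{j=2}^kx_j^2.
\]
Then $A\succ0$ and $S=G^{\T}D=\epsilon I_k+\diag(\frac12,\frac1{k-1},\ldots,\frac1{k-1})\succ0$. Also $M-S\preceq\frac12I_k$ and $A_2=\frac32$. So $G\in\bbM$ is a fixed point with a positive gap. Discarding nonnegative terms, we get
\begin{align*}
Q(\Delta)\ge{}&\Big[(\tfrac32+\epsilon)t^2+\sqrt3\,ty_1+\tfrac12y_1^2\Big]
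+\sum_{j=2}^k\Big[(\tfrac12+\epsilon)K_{1j}^2+\sqrt3\,K_{1j}y_j+\tfrac32y_j^2\Big]\\
&+\frac1{k-1}\sum_{i,j\ge2}K_{ij}^2.
\end{align*}
Each bracket is a positive definite binary form, so $Q$ is positive definite on $\cC_G$.

Let $H$ be $G$ with its first column replaced by $-\frac12e_1+\frac{\sqrt3}2e_n$. As $\epsilon\to0$, we have $\eta(G)\to\frac32$, $\phi_D(H)\to\frac32$ and $\phi_A(H)\to\frac34$. Hence $\eta(G)/\eta(H)\to\frac12$.
\end{example}

\begin{example}\label{eg:two}
Choose $0<\sigma<\tau$ with $(k-2)\sigma<k$. Let $S_0=\diag(s_1,\ldots,s_k)$, where $s_1=-\sigma$ and $s_j=(k+\sigma)/(k-1)>\sigma$ for $j\ge2$. Then $\tr S_0=k$. For a large parameter $L$, put
\[
u=\sqrt\tau\,e_1+Le_n,\qquad A=GG^{\T}+uu^{\T}\succ0,\qquad M=I_k-S_0.
\]
Then $D=GS_0+\sqrt\tau\,ue_1^{\T}$, $S=S_0+\tau e_1e_1^{\T}\succ0$, $A_2=L^2$ and $\eta(G)=k+\tau$. For large $L$, the point $G\in\bbM$ is a fixed point with a positive gap. With $z=Ly$,
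\[
Q(\Delta)=kt^2+\sum_{i<j}(s_i+s_j)K_{ij}^2+\big\|\sqrt\tau\,(K+tI_k)^{\T}e_1+z\big\|_2^2-L^{-2}z^{\T}Mz.
\]
The first three terms are positive definite in $(t,K,z)$ and do not depend on $L$. So $Q$ is positive definite on $\cC_G$ for large $L$.

Fix $r\in\bbR$, put $w=(\sqrt\tau+r)/L$, and let $H$ be $G$ with its first column replaced by $-\sqrt{1-w^2}\,e_1+we_n$. As $L\to\infty$, we have $H^{\T}u\to re_1$, and hence
\[
\eta(H)\to\frac{(k+2\sigma+\sqrt\tau\,r)^2}{k+r^2}.
\]
For $r=k\sqrt\tau/(k+2\sigma)$ this gives
\[
\frac{\eta(G)}{\eta(H)}\to\frac{k+\tau}{(k+2\sigma)^2/k+\tau}.
\]
If $k\ge3$, the right side tends to $(k-2)/(k+2)$ as $\sigma$ and $\tau$ tend to $k/(k-2)$. If $k=2$, it tends to $0$ as $\sigma\to\infty$ with $\tau=\sigma+1$.
\end{example}

\begin{theorem}\label{thm:sharp}
Let $k\ge2$, $n=k+1$ and $\gamma>\min\{1/2,(k-2)/(k+2)\}$. There are a matrix $D$ of rank $k$ and a nonempty open set of pairs $(A,G_{(0)})$ for which Algorithm \ref{alg:scf} converges to a strict local maximizer $G_*$ with $\eta(G_*)<\gamma\,\eta_{\opt}$.
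\end{theorem}

\begin{proof}
One of the two examples provides a fixed point $G\in\bbM$ with a positive gap, with $Q$ positive definite on $\cC_G$, and with $\eta(G)<\gamma\eta_{\opt}$. By Lemma \ref{lem:lin}, the spectral radius of $\Psi'$ is less than $1$. So, in a suitable norm on a chart of $\bbM$, the map $\Psi$ sends a small closed ball around $G$ into its interior, its derivative has norm less than $1$ on the ball, and $\eta<\gamma\eta_{\opt}$ there. These properties persist under small changes of $A$. For all such $A$ and all $G_{(0)}\in\bbO^{n\times k}$ close to $G$, the first iterate lies in the ball. The iterates then converge to the fixed point of $\Psi$ in the ball, which is a strict local maximizer by Lemmas \ref{lem:lin}(iii) and \ref{lem:second}.
\end{proof}

\section{Initial Guesses for Orthogonal CCA}\label{sec:init}

Theorem \ref{thm:scf} gives no bound for $k=2$, for exceptional data, or for the two-view problem. These cases can be covered by choosing the initial guess. In this section $A,B\succ0$, the matrices $C$ and $D$ are nonzero and of any rank, and $1\le k<\min\{m,n\}$.

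\subsection{Completing a contraction}
The following completion changes a matrix only within a lowest eigenspace of $A$. The same device is used in the proof of \cite[Theorem 2]{cch}.

\begin{lemma}\label{lem:complete}
Given $X,D\in\bbR^{n\times k}$ with $\|X\|_2\le1$, one can construct $G\in\bbO^{n\times k}$ with $\phi_D(G)\ge\phi_D(X)$ and $\phi_A(G)\le\omega_k(A)+\phi_A(X)$.
\end{lemma}

\begin{proof}
Let $U\in\bbO^{n\times k}$ span an eigenspace of $A$ for its $k$ smallest eigenvalues. Put $X_2=(I_n-UU^{\T})X$ and $R=(I_k-X_2^{\T}X_2)^{1/2}$. Since $X^{\T}UU^{\T}X\preceq R^2$, we can write $U^{\T}X=PR$ with $\|P\|_2\le1$. Let $O$ be an orthogonal polar factor of $U^{\T}DR$, and let $G=UOR+X_2$. Then $G^{\T}G=I_k$, and
\[
\langle UOR,D\rangle=\|U^{\T}DR\|_{\tr}\ge\langle UPR,D\rangle,
\]
which is the first inequality. Since $\cR(U)$ is invariant under $A$ and $\|OR\|_2\le1$, we have $\phi_A(G)=\phi_A(UOR)+\phi_A(X_2)\le\omega_k(A)+\phi_A(X)$.
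\end{proof}

\subsection{The proposed initial guesses}
For \eqref{eq:sub}, solve the convex problem
\begin{equation}\label{eq:convex}
\max_{Z,\,t}\ \phi_D(Z)\quad\text{s.t.}\quad\|Z\|_2\le t,\quad \omega_k(A)t^2+\phi_A(Z)\le1,
\end{equation}
and let $G_{(0)}$ be the completion of $Z/t$ given by Lemma \ref{lem:complete}.

For \eqref{eq:occa}, write $V\in\bbO^{(n+m)\times k}$ as $V=\big[\begin{smallmatrix}X\\Y\end{smallmatrix}\big]$ with $X\in\bbR^{n\times k}$, put $\phi_B(Y)=\tr(Y^{\T}BY)$, and define for $s>0$
\[
\psi_s(V)=\frac{2\sqrt2\,\tr(X^{\T}CY)}{s\,[\omega_k(A)+2\phi_A(X)]+s^{-1}[\omega_k(B)+2\phi_B(Y)]}.
\]
Since $\tr(V^{\T}V)=k$, this is a classical trace ratio in $V$ with a positive definite denominator. Adding a constant to $\psi_s$ makes the numerator positive definite too, so the iteration of \cite{zln} converges to its global maximum.

Given $\epsilon>0$, let $\cS$ be a finite set of positive numbers such that every point of
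\begin{equation}\label{eq:interval}
\Big[\sqrt{\lambda_1(B)/\lambda_n(A)},\ \sqrt{\lambda_m(B)/\lambda_1(A)}\Big]
\end{equation}
is within a factor $e^\epsilon$ of a point of $\cS$. A geometric grid with at most $1+\log(\kappa(A)\kappa(B))/(4\epsilon)$ points will do, where $\kappa$ is the spectral condition number. Algorithm \ref{alg:init} then produces the initial pair.

\begin{algorithm}[h]
\caption{An initial guess for \eqref{eq:occa}}\label{alg:init}
\begin{algorithmic}[1]
\STATE maximize $\psi_s(V)$ over $s\in\cS$ and $V\in\bbO^{(n+m)\times k}$;
\STATE multiply $V$ on the right by an orthogonal matrix so that $X^{\T}X$ is diagonal;
\STATE for each $j$, multiply the shorter of the two columns $Xe_j$ and $Ye_j$ (either one, in case of a tie) by $\sqrt2$, and call the resulting matrices $\what X$ and $\what Y$;
\STATE complete $\what X$ to $X^{(0)}$ by Lemma \ref{lem:complete}, with the data $(A,C\what Y)$;
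\STATE complete $\what Y$ to $Y^{(0)}$ by Lemma \ref{lem:complete}, with the data $(B,C^{\T}X^{(0)})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:init}
For all data and all $k$ as above,
\begin{itemize}
\item[(i)] Algorithm \ref{alg:scf}, started from the matrix $G_{(0)}$ obtained from \eqref{eq:convex}, satisfies $\eta(G_{(\nu)})\ge\eta_{\opt}/2$ for all $\nu$;
\item[(ii)] the alternating scheme \cite[Algorithm 1]{zwbl}, started from the output of Algorithm \ref{alg:init}, satisfies
\[
F(X^{(\nu)},Y^{(\nu)})\ge\frac{F_{\opt}}{8\cosh^2\epsilon}\qquad\text{for all }\nu.
\]
This remains true if each subproblem is treated by any number of SCF steps from the current iterate.
\end{itemize}
\end{theorem}

\begin{proof}
An SCF step does not decrease the objective, by Lemma \ref{lem:ascent}. Neither does an exact maximization over $X$ or $Y$, or the SVD alignment of $X$ and $Y$ in the alternating scheme. So it suffices to treat $\nu=0$.

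(i) Let $v$ be the optimal value of \eqref{eq:convex}, and let $H$ be a global maximizer of \eqref{eq:sub} with $\phi_D(H)>0$. The pair $(tH,t)$ with $t=[\omega_k(A)+\phi_A(H)]^{-1/2}$ is feasible. Since $\omega_k(A)\le\phi_A(H)$, it follows that $v\ge\sqrt{\eta_{\opt}/2}>0$. An optimal pair $(Z,t)$ therefore has $t>0$, and Lemma \ref{lem:complete} gives $\phi_D(G_{(0)})\ge v/t$ and $\phi_A(G_{(0)})\le1/t^2$. Hence $\eta(G_{(0)})\ge v^2$.

(ii) Let $(X_*,Y_*)$ solve \eqref{eq:occa} with $g=\tr(X_*^{\T}CY_*)>0$, and put $\alpha=\phi_A(X_*)$ and $\beta=\phi_B(Y_*)$. The number $\sqrt{\beta/\alpha}$ lies in \eqref{eq:interval}, so some $s\in\cS$ satisfies $s\alpha+\beta/s\le2\sqrt{\alpha\beta}\cosh\epsilon$. For this $s$ and $V_*=2^{-1/2}\big[\begin{smallmatrix}X_*\\Y_*\end{smallmatrix}\big]$, the bounds $\omega_k(A)\le\alpha$ and $\omega_k(B)\le\beta$ give
\begin{equation}\label{eq:psi}
\psi_s(V_*)\ge\frac{\sqrt2\,g}{2(s\alpha+\beta/s)}\ge\frac{\sqrt{F_{\opt}}}{2\sqrt2\cosh\epsilon}.
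\end{equation}

Now let $(s,V)$ be the pair found in line 1. Line 2 does not change $\psi_s(V)$. After it, both $X^{\T}X$ and $Y^{\T}Y=I_k-X^{\T}X$ are diagonal, and the shorter of $Xe_j$ and $Ye_j$ has norm at most $1/\sqrt2$. Hence $\|\what X\|_2\le1$, $\|\what Y\|_2\le1$, and
\[
\tr(\what X^{\T}C\what Y)=\sqrt2\tr(X^{\T}CY)>0,\qquad\phi_A(\what X)\le2\phi_A(X),\qquad\phi_B(\what Y)\le2\phi_B(Y).
\]
Two applications of Lemma \ref{lem:complete}, followed by the arithmetic--geometric mean inequality, give
\[
\sqrt{F(X^{(0)},Y^{(0)})}\ge\frac{\sqrt2\,\tr(X^{\T}CY)}{\sqrt{[\omega_k(A)+2\phi_A(X)][\omega_k(B)+2\phi_B(Y)]}}\ge\psi_s(V).
\]
By the choice of $(s,V)$, the last quantity is at least the right side of \eqref{eq:psi}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $k\ge3$, all second-order KKT points of the OCCA subproblem with a positive value lie within an absolute factor of the global maximum. For generic data, the SCF iteration of \cite{zwbl} converges linearly to one of them from almost every initial guess. For $k=2$ there is no such bound, but a suitable initial guess restores one, and the same completion gives a guarantee for two-view OCCA.

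Two questions remain. We have not determined the best constant in Theorem \ref{thm:local}, which for large $k$ lies between $1/3-o(1)$ and $1/2$. We also do not know whether Theorem \ref{thm:scf}(iii) holds for every $A\succ0$ and every $D\ne0$, as Theorem \ref{thm:local} does.

\end{document}
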